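# Function values break the $1/\sqrt T$ barrier: a mirror triangle method for constrained minimax problems with noisy gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-standing aim of optimization is a single method that copes with unknown smoothness and imprecise gradients. Adaptive methods of this kind often assume that gradients are random while function values are accurate. They use the values to tune the step, and their error after $T$ oracle calls decreases as $1/\sqrt T$. We show that for this oracle the optimal order is $1/T$ on feasible sets of bounded Gaussian width, and up to logarithms on the simplex. The result holds for a maximum of many smooth convex functions and needs no bound on their gradients. The method does not need to know the smoothness constant or the noise level. We prove that the order $1/T$ cannot be improved, and that it is lost if one removes the values, the gradients, or the access to the individual functions under the maximum.

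## 1. Introduction

Tyurin [1] developed the mirror triangle method, a variant of the method of [2], in three directions: minimax problems, a stochastic $(\delta,L)$-oracle, and random directional derivatives. His stochastic oracle has an unusual feature: only the gradient is random, and the value is not. The values serve to select the smoothness constant. Up to logarithms, the resulting error on a set of diameter $D$ is the classical one of Lan [3],

$$\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}.$$

We show that the three directions together give much more. Consider a maximum of $M$ convex $L$-smooth functions on a set $Q$ of Gaussian width $w$, and put $\Omega=w^2+D^2\ln M$. With exact values and noisy gradients, and counting calls of all kinds, we obtain

$$\mathbb E f(\hat x)-f_*\le C\left(\frac{\sigma\sqrt\Omega+(\sigma^2L\Omega^2)^{1/3}}{T}+\frac{L\Omega}{T^2}\right).$$

On the $n$-dimensional simplex $\Omega=O(\ln(nM))$, so the cost of accuracy $\varepsilon$ falls from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ with only logarithmic dependence on the dimension. For quadratic functions the term with the cube root disappears. We also prove the following lower bounds for sets of width $w$, shown here without logarithms.

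| Information available | Error is at least |
|---|---|
| values and noisy gradients of the components | $\sigma w/T$ |
| noisy gradients only | $\sigma w/\sqrt T$ |
| values only, gradient norm at most $\sigma$ | $\sigma w/\sqrt T$ |
| values and noisy subgradients of the maximum only | $\sigma w/T^{3/4}$ |

The idea is to use a mini-batch gradient only as a hint, and to measure the error of the hint along random directions. The two averagings then multiply. The difficulty is that one hint must serve for many steps, during which both the point and the active components change.

Several ingredients are known.

- Correcting a reference vector by random directional measurements appears in [4, 5]; see also [6].
- Random directions cost only a logarithm on $\ell_1$-type sets [7], at the rate $1/\sqrt T$. Accelerated directional methods [1, 8, 9] depend polynomially on $n$.
- Triangles with a frozen vertex come from accelerated variance reduction [10, 11, 12]. Our adaptive rule is modelled on the balance rule described in [12].
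- The prediction and correction steps follow dual extrapolation [13]. Gaussian smoothing of a support function is used in [14].
- Our lower bounds adapt the posterior-mean method of [15], which treats exact values alone.

We are not aware of an earlier dimension-free $1/T$ bound for this oracle, even for $M=1$.

Section 2 fixes the setting. Section 3 analyses the method with arbitrary hints, and Section 4 builds the hints from stochastic gradients. Section 5 contains the lower bounds.

## 2. The problem, the oracle and the prox-function

The norm is Euclidean. The letters $C,C_0,C_1,c_0$ denote positive absolute constants, and $e$ is a standard Gaussian vector. We consider

$$f(x)=\max_{i=1,\dots,M}f_i(x)\to\min_{x\in Q},\tag{1}$$

with a solution $x_*$ and optimal value $f_*$. We assume the following.

1. $Q\subset\mathbb R^n$ is convex and compact, with diameter $D>0$.
2. Every $f_i$ is convex on $\mathbb R^n$.
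3. Every $f_i$ has a $(\delta,L)$-model [16]: for each $y\in Q$ there are $\varphi_i(y)$ and $g_i(y)$ with
$$0\le f_i(x)-\varphi_i(y)-\langle g_i(y),x-y\rangle\le\frac L2\|x-y\|^2+\delta\qquad\forall x\in\mathbb R^n.\tag{2}$$

In particular $\varphi_i\le f_i\le\varphi_i+\delta$ on $Q$. For $L$-smooth functions one takes $\varphi_i=f_i$, $g_i=\nabla f_i$ and $\delta=0$.

**Definition 1.** As in [1, Section 3], a call concerns all $M$ components.

- A *value call* at $y$ returns $\varphi(y)\in\mathbb R^M$.
- A *directional call* at $(y,e)$ returns $\omega\in\mathbb R^M$ with $|\omega_i-\langle g_i(y),e\rangle|\le\Delta\|e\|$. The errors may be adversarial.
- A *gradient call* at $y$ returns the vectors $g_i(y)+\xi_i$. For adaptively chosen query points and deterministic weights $\lambda_l$, the noises of successive calls satisfy
$$\mathbb E\max_i\Big\|\sum_l\lambda_l\xi_i^{(l)}\Big\|^2\le\sigma^2\sum_l\lambda_l^2.\tag{3}$$

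Value calls and directional calls are called *scalar calls*.

**Remark 1.** For $M=1$, condition (3) holds for unbiased noise of variance at most $\sigma^2$. For any $M$, unbiased noise with the light tails assumed in [1], $\mathbb E\exp(\|\xi_i\|^2/\sigma_0^2)\le\exp(1)$, satisfies (3) with $\sigma^2=C\sigma_0^2(1+\ln M)$. This follows from a union bound and the inequality $\mathbb P\big(\|\sum_l\lambda_l\xi_i^{(l)}\|>C\sigma_0(1+t)\|\lambda\|\big)\le\exp(-t^2)$ of [17].

**Remark 2.** Directional calls can be simulated by values. Let the $f_i$ be $L$-smooth, with values known to accuracy $\delta_0$ in a neighbourhood of $Q$. Subtracting $\delta_0$ from the values gives (2) with $\delta=2\delta_0$. A finite difference of length $t$ gives $\Delta=Lt/2+2\delta_0/t$. With exact values, $\Delta$ can be made arbitrarily small.

Write $h_Q(\theta)=\max_{x\in Q}\langle\theta,x\rangle$ and $W(\theta)=h_Q(\theta)+h_Q(-\theta)$. The *Gaussian width* of $Q$ is $w(Q)=\mathbb E h_Q(e)$.

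**Definition 2.** A closed convex function $d:Q\to[0,\Theta]$ is a *trace prox-function* if $\Phi(\theta)=\max_{x\in Q}\{\langle\theta,x\rangle-d(x)\}$ is twice continuously differentiable and $\operatorname{tr}\nabla^2\Phi\le1$.

Ordinary strong convexity of $d$ would bound only the largest eigenvalue of $\nabla^2\Phi$.

**Lemma 1.** Every $Q$ has a trace prox-function with $\Theta=w(Q)^2$. The convex hull of $K$ points in a ball of radius $R$ has one with $\Theta=R^2\ln K$.

*Proof.* Put $w=w(Q)$ and $\Phi(\theta)=\mathbb Eh_Q(\theta+we)-w^2$. Jensen's inequality and subadditivity give $h_Q-w^2\le\Phi\le h_Q$. Hence the conjugate $d=\Phi^*$ has domain $Q$ and values in $[0,w^2]$. Gaussian integration by parts gives

$$\operatorname{tr}\nabla^2\Phi(\theta)=w^{-1}\mathbb E\langle\nabla h_Q(\theta+we),e\rangle\le w^{-1}\mathbb Eh_Q(e)=1.$$

For the hull of $v_1,\dots,v_K$ take $\Phi(\theta)=R^2\ln\big(\frac1K\sum_j\exp(\langle\theta,v_j\rangle/R^2)\big)$. Then $h_Q-R^2\ln K\le\Phi\le h_Q$, and $R^2\nabla^2\Phi$ is the covariance of a distribution on the $v_j$, whose trace is at most $R^2$. ∎

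On the simplex the second construction is the usual entropy. For $\eta>0$ we write

$$\Phi_\eta(\theta)=\max_{x\in Q}\{\langle\theta,x\rangle-\eta d(x)\}=\eta\Phi(\theta/\eta).$$

**Lemma 2.** For all $\theta,r\in\mathbb R^n$,

$$\mathbb E\big[\Phi_\eta(\theta+\langle r,e\rangle e)-\Phi_\eta(\theta)-\langle r,e\rangle\langle\nabla\Phi_\eta(\theta),e\rangle\big]\le\frac{2\|r\|^2}{\eta}.\tag{4}$$

Moreover,

$$D^2\le8\Theta,\qquad\mathbb EW(e)^2\le16\Theta,\qquad\mathbb E\langle r,e\rangle^2W(e)^2\le80\Theta\|r\|^2.\tag{5}$$

*Proof.* Let $e'$ be a standard Gaussian vector in a subspace. Integration by parts gives $\frac d{dt}\mathbb E\Phi_\eta(\theta+te')\le t/\eta$ for $t\ge0$. Therefore

$$\mathbb E\Phi_\eta(\theta+te')\le\Phi_\eta(\theta)+\frac{t^2}{2\eta}.\tag{6}$$

For $r\ne0$ write $e=\zeta r/\|r\|+e_\perp$, so that $\langle r,e\rangle e=\zeta^2r+\zeta\|r\|e_\perp$. Apply (6) conditionally on $\zeta$, and then use $\nabla^2\Phi_\eta\preceq I/\eta$. The left side of (4) is at most $\mathbb E(\zeta^2+\zeta^4)\|r\|^2/(2\eta)$, which proves (4).

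The function $d$ is 1-strongly convex. Evaluating it at the midpoint of a diameter gives $D^2\le8\Theta$. By (6) with $\eta=1$, we have $tw(Q)-\Theta\le\mathbb E\Phi(te)\le t^2/2$, so $w(Q)^2\le2\Theta$. Since $W$ is $D$-Lipschitz, the Gaussian Poincaré inequality gives $\mathbb EW(e)^2\le4w(Q)^2+D^2\le16\Theta$.

Finally, $W(e)\le|\zeta|D+W(e_\perp)$, and $\mathbb EW(e_\perp)^2\le\mathbb EW(e)^2$ by Jensen's inequality. Thus $\mathbb E\zeta^2W(e)^2\le6D^2+32\Theta\le80\Theta$. ∎

**Lemma 3.** For every $i$ and all $x,z\in Q$,

$$\|g_i(x)-g_i(z)\|^2\le2L\big(\varphi_i(x)-\varphi_i(z)-\langle g_i(z),x-z\rangle+\delta\big)\le L^2\|x-z\|^2+4L\delta.\tag{7}$$

If $x,y,z\in Q$ are pairwise within distance $R$, then

$$|\varphi_i(z)-\varphi_i(y)-\langle g_i(x),z-y\rangle|\le2LR\|z-y\|+2\delta.\tag{8}$$

*Proof.* In (2), compare the lower model at $z$ with the upper model at $x$, both evaluated at $x-(g_i(x)-g_i(z))/L$. This gives the first inequality in (7). The second follows from (2) and $\varphi_i\le f_i$.

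By (2) we also have

$$\langle g_i(y),z-y\rangle-\delta\le\varphi_i(z)-\varphi_i(y)\le\langle g_i(z),z-y\rangle+\delta.$$

So by (7) the left side of (8) is at most $(LR+2\sqrt{L\delta})\|z-y\|+\delta$. It remains to use $2\sqrt{L\delta}\|z-y\|\le LR\|z-y\|+\delta$. ∎

## 3. Solving the minimax problem by an adaptive mirror triangle method with hints

Fix a trace prox-function and put

$$\Omega=\Theta+D^2\ln M,\qquad S_\eta(c)=\eta D^2\ln\Big(\frac1M\sum_{i=1}^M\exp\frac{c_i}{\eta D^2}\Big),\qquad\Psi_\eta(\theta,c)=\Phi_\eta(\theta)+S_\eta(c).$$

The function $S_\eta$ is convex, its gradient lies in the simplex, and it is $1/(\eta D^2)$-smooth in $\|\cdot\|_\infty$. The function $\Psi_\eta$ is nonincreasing in $\eta$, and

$$\Psi_\eta(0,0)\le0,\qquad\Psi_\eta(\theta,c)\ge\langle\theta,x_*\rangle+\max_ic_i-\eta\Omega.\tag{9}$$

> **Input:** $x_0\in Q$, a number $L_0\in(0,L]$, and integers $J\ge1$ and $k=2^q$.
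>
> There are $N=q+1+J$ epochs. For $s\le q+1$ put $k_s=\alpha_s=2^{s-1}$. For $s=q+1+j$ put $k_s=k$ and $\alpha_s=jk$.
>
> **Step 0:** $A_0=0$, $\theta=0\in\mathbb R^n$, $c=0\in\mathbb R^M$, $\eta=L_0$.
>
> **Epoch $s$:** put $A_s=A_{s-1}+\alpha_s$, $\tau=\alpha_s/A_s$, $\gamma=\alpha_s/k_s$, and
> $$b(y)=\big(A_s\varphi(y)-A_{s-1}\varphi(x_{s-1})\big)/k_s .$$
> Receive hints $h_i$ for the vectors $g_i(x_{s-1})$, and let $H$ be the matrix with rows $h_i$. Repeat the following $k_s$ times.
>
> 1. Put $u=\nabla\Phi_\eta(\theta)$ and $y=(1-\tau)x_{s-1}+\tau u$.
> 2. Find
> $$v=\operatorname*{argmin}_{x\in Q}\big\{\eta d(x)-\langle\theta,x\rangle+S_\eta\big(c+b(y)+\gamma H(x-u)\big)\big\}.$$
> Put $\hat c=c+b(y)+\gamma H(v-u)$, $p=\nabla S_\eta(\hat c)$ and $z=(1-\tau)x_{s-1}+\tau v$.
> 3. Draw a fresh $e$, obtain $\omega$ from a directional call at $(z,e)$, and put
> $$\theta^+=\theta-\gamma\big(H^\top p+\langle p,\omega-He\rangle e\big),\qquad c^+=c+b(z).$$
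> 4. Compute
> $$X=\Psi_\eta(\theta^+,c^+)-\Psi_\eta(\theta,c)-\langle\theta^+-\theta,v\rangle-\langle c^+-c,p\rangle .$$
> Replace $(\theta,c,\eta)$ by $(\theta^+,c^+,\eta+\max\{X,0\}/\Omega)$.
>
> Let $x_s$ be the average of the $k_s$ points $z$ of this epoch.
>
> **Output:** $x_N$.

**Remark 3.** A step is never rejected, so $e$ is independent of $v$, $p$ and the current $\eta$. Step 2 makes no calls once $b(y)$ is known. It plays the role of the auxiliary minimax problem of [1]. For $M=1$ on the simplex, the whole step has a closed form and takes $O(n)$ operations. For a general $Q$ we count only oracle calls.

**Lemma 4.** The method makes at most $12Jk$ scalar calls. Also $A_N\ge J^2k/2$ and $\sum_sA_s\le3JA_N$. In every epoch $\gamma\tau\le2$, and in every epoch except the first $\gamma^2\le3A_{s-1}/k_s$.

*Proof.* There are fewer than $(J+2)k$ steps. Each step makes three calls, and each epoch makes one more. For $s\le q+1$ we have $\gamma=1$ and $A_s=2^s-1$. For $s=q+1+j$ we have $\gamma=j$ and $A_s=2k-1+kj(j+1)/2$, so $A_{s-1}/k\ge1+j(j-1)/2\ge j^2/3$. All claims follow from these formulas. ∎

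Consider a step of epoch $s$. Let $\mathbb E'$ denote expectation conditional on everything that precedes the draw of $e$. Put

$$\nu=\nu_s=\max_i\|h_i-g_i(x_{s-1})\|,\qquad P=\sum_ip_i\|g_i(z)-g_i(x_{s-1})\|^2,\qquad r=\sum_ip_i\big(g_i(z)-h_i\big).$$

Then $\|r\|^2\le2P+2\nu^2$. With $\hat\theta=\theta-\gamma H^\top p$, the optimality condition in step 2 and the formula in step 3 read

$$v=\nabla\Phi_\eta(\hat\theta),\qquad\theta^+=\hat\theta-\gamma(\langle r,e\rangle+\chi)e,\qquad|\chi|\le\Delta\|e\|.\tag{10}$$

The quantity $P$ measures how stale the hints are. The next lemma produces a negative multiple of $P$ with the current weights $p$, which is what allows the active components to change within an epoch.

**Lemma 5.** At every step,

$$\mathbb E'\big[\langle\theta^+-\theta,v-x_*\rangle+\langle c^+-c,p\rangle\big]\le\gamma f_*-\frac{A_{s-1}}{k_s}\Big(\frac P{2L}-\delta\Big)+4\gamma\Delta\sqrt{n\Theta}.$$

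*Proof.* Let $\ell_i(x)=\varphi_i(z)+\langle g_i(z),x-z\rangle$ and $\bar g=\sum_ip_ig_i(z)=H^\top p+r$. Then

$$\begin{aligned}\langle c^+-c,p\rangle&\overset{①}{=}\gamma\sum_ip_i\ell_i(v)-\frac{A_{s-1}}{k_s}\sum_ip_i\big(\varphi_i(x_{s-1})-\ell_i(x_{s-1})\big)\\&\overset{②}{\le}\gamma f_*+\gamma\langle\bar g,v-x_*\rangle-\frac{A_{s-1}}{k_s}\Big(\frac P{2L}-\delta\Big).\end{aligned}$$

① holds because $A_sz=A_{s-1}x_{s-1}+\alpha_sv$ and $\ell_i$ is affine.

② uses $\ell_i(x_*)\le f_*$ and (7).

Since $\mathbb E'\langle r,e\rangle e=r$, formula (10) gives

$$\mathbb E'\langle\theta^+-\theta,v-x_*\rangle\le-\gamma\langle\bar g,v-x_*\rangle+\gamma\Delta\,\mathbb E\|e\|W(e).$$

By (5) and the Cauchy–Schwarz inequality, $\mathbb E\|e\|W(e)\le4\sqrt{n\Theta}$. Add the two estimates. ∎

**Lemma 6.** Put $\kappa=4\delta A_s/k_s+\gamma\Delta\|e\|W(e)$. At every step there are random variables $B,Y\ge0$ such that

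$$X\le Y+8LD^2+\kappa,\qquad\mathbb E'Y^2\le\gamma^2\Theta\,(160\|r\|^2+64\nu^2),\tag{11}$$

and, whenever $\eta\ge6L$,

$$X\le B+\gamma^2\nu^2/\eta+\kappa,\qquad\mathbb E'B\le2\gamma^2\|r\|^2/\eta.\tag{12}$$

*Proof.* Split $X=X_\Phi+X_S$ according to the two summands of $\Psi_\eta$. Define

$$B=\Phi_\eta(\hat\theta-\gamma\langle r,e\rangle e)-\Phi_\eta(\hat\theta)+\gamma\langle r,e\rangle\langle e,v\rangle .$$

By (10) and (4), $B\ge0$ and $\mathbb E'B\le2\gamma^2\|r\|^2/\eta$. All gradients of $\Phi_\eta$ lie in $Q$. Hence $B\le\gamma|\langle r,e\rangle|W(e)$, and the term $\chi$ changes $X_\Phi$ by at most $\gamma\Delta\|e\|W(e)$.

Since $\Phi_\eta$ is convex and $1/\eta$-smooth,
$$\Phi_\eta(\theta)-\Phi_\eta(\hat\theta)-\langle\theta-\hat\theta,v\rangle\ge\frac\eta2\|u-v\|^2.$$
Therefore

$$X_\Phi\le B-\frac\eta2\|u-v\|^2+\gamma\Delta\|e\|W(e).\tag{13}$$

By convexity, $X_S\le S_\eta(c^+)-S_\eta(\hat c)-\langle p,c^+-\hat c\rangle$. Here

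$$c^+-\hat c=\frac{A_s}{k_s}\big(\varphi(z)-\varphi(y)-H(z-y)\big).$$

Apply (8) with $x=x_{s-1}$ and $R=\tau D$, and use $z-y=\tau(v-u)$ and $\gamma\tau\le2$. We obtain $c^+-\hat c=\epsilon'+\epsilon''$ with

$$\|\epsilon'\|_\infty\le(4LD+\gamma\nu)\|v-u\|,\qquad\|\epsilon''\|_\infty\le2\delta A_s/k_s .$$

Consequently

$$X_S\le\min\Big\{2\|\epsilon'\|_\infty,\ \frac{\|\epsilon'\|_\infty^2}{2\eta D^2}\Big\}+\frac{4\delta A_s}{k_s}.$$

The first entry of the minimum is at most $8LD^2+2\gamma\nu D$. Together with (13) and (5), this gives (11) for $Y=\gamma(|\langle r,e\rangle|W(e)+2\nu D)$.

The second entry is at most $16L^2\|v-u\|^2/\eta+\gamma^2\nu^2/\eta$. When $\eta\ge6L$, its first summand is absorbed by the negative term in (13). This gives (12). ∎

Below, a sum without limits runs over all steps of all epochs.

**Lemma 7.** Let $\eta_{\rm end}$ be the final value of $\eta$. For every number $\bar\eta\ge64L$,

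$$\Omega\,\mathbb E\eta_{\rm end}\le3\Omega\bar\eta+\frac1{\bar\eta}\mathbb E\sum\gamma^2(84P+101\nu^2)+\mathbb E\sum\kappa .$$

*Proof.* The parameter $\eta$ starts below $\bar\eta$ and never decreases. Use (11) at the last step that begins with $\eta\le\bar\eta$, and (12) at all later steps. Since $8LD^2\le\Omega\bar\eta$ and $Y\le\Omega\bar\eta+Y^2/(4\Omega\bar\eta)$, we get

$$\Omega\eta_{\rm end}\le3\Omega\bar\eta+\sum\frac{Y^2}{4\Omega\bar\eta}+\sum\mathbf 1_{\{\eta>\bar\eta\}}\Big(B+\frac{\gamma^2\nu^2}\eta\Big)+\sum\kappa .$$

The indicator is determined before $e$ is drawn. So one step contributes at most $\gamma^2(42\|r\|^2+17\nu^2)/\bar\eta$ to the two middle sums in conditional expectation. Finally, $\|r\|^2\le2P+2\nu^2$. ∎

**Theorem 1.** Let $V=\sum_{s=1}^N(\alpha_s^2/k_s)\,\mathbb E\nu_s^2$. Then

$$\mathbb Ef(x_N)-f_*\le C\left(\frac{L\Omega+\sqrt{\Omega V}}{J^2k}+J\delta+\Delta\sqrt{n\Theta}\right).$$

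*Proof.* Sum the definition of $X$ over all steps. Use the monotonicity of $\Psi_\eta$ in $\eta$, the bounds (9), and $\sum X\le\Omega\eta_{\rm end}$. The final vector $c$ satisfies

$$\max_ic_i\le2\Omega\eta_{\rm end}+\sum\big[\langle\theta^+-\theta,v-x_*\rangle+\langle c^+-c,p\rangle\big].$$

By convexity of $f_i$, epoch $s$ adds at least $A_s(f_i(x_s)-\delta)-A_{s-1}f_i(x_{s-1})$ to $c_i$. Hence $\max_ic_i\ge A_Nf(x_N)-\delta\sum_sA_s$.

Note that $\sum\gamma=A_N$ and $\mathbb E\sum\gamma^2\nu^2=V$. Lemmas 5 and 7 now give

$$\begin{aligned}A_N(\mathbb Ef(x_N)-f_*)\le{}&6\Omega\bar\eta+\frac{202V}{\bar\eta}+\mathbb E\sum\Big(\frac{168\gamma^2}{\bar\eta}-\frac{A_{s-1}}{2Lk_s}\Big)P\\&+10\delta\sum_sA_s+12A_N\Delta\sqrt{n\Theta}.\end{aligned}$$

Take $\bar\eta=1008L+\sqrt{V/\Omega}$. By Lemma 4, the coefficient of $P$ is nonpositive except at the single step of the first epoch. At that step $P\le L^2D^2+4L\delta$ by (7), so its contribution is at most $\Omega\bar\eta+\delta$. Divide by $A_N$ and apply Lemma 4. ∎

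## 4. Mirror triangle method with a stochastic $(\delta,L)$-oracle

Fix an integer $m\ge1$. In epoch $s$, let the hints be the average of $m_s=\lceil m\sqrt{k_s/k}\,\rceil$ gradient calls at $x_{s-1}$.

**Theorem 2.** The method makes at most $12Jk$ scalar calls and $5Jm+\log_2(2k)$ gradient calls, and

$$\mathbb Ef(x_N)-f_*\le C\left(\frac{L\Omega}{J^2k}+\sigma\sqrt{\frac{\Omega}{Jkm}}+J\delta+\Delta\sqrt{n\Theta}\right).\tag{14}$$

For every $T\ge18$ one can choose $J$ and $k=m$ so that there are at most $T$ calls in total and

$$\mathbb Ef(x_N)-f_*\le C\left(\frac{\sigma\sqrt\Omega+(\sigma^2L\Omega^2)^{1/3}}T+\frac{L\Omega}{T^2}+\sqrt{\frac{L\Omega\delta}T}+\delta+\Delta\sqrt{n\Theta}\right).\tag{15}$$

*Proof.* We have $\sum_{s\le q+1}\sqrt{k_s/k}\le4$, which gives the number of gradient calls. By (3), $\mathbb E\nu_s^2\le\sigma^2/m_s$. Therefore

$$V\le\frac{\sigma^2k}m\Big(4+\sum_{j=1}^Jj^2\Big)\le\frac{5\sigma^2J^3k}m,$$

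and Theorem 1 gives (14).

For $m=k$ the total number of calls is at most $18Jk$. Given $J\le T/18$, let $k$ be the largest power of two with $18Jk\le T$. The first three terms of (14) are then at most

$$C\Big(\frac{L\Omega}{JT}+\frac{\sigma\sqrt{\Omega J}}T+J\delta\Big).\tag{16}$$

Take for $J$ the smallest of $\lceil(L\sqrt\Omega/\sigma)^{2/3}\rceil$, $\lceil\sqrt{L\Omega/(\delta T)}\rceil$ and $\lfloor T/18\rfloor$, omitting an entry whose denominator is zero. This gives (15). ∎

For quadratic components the mixed term can be removed by transporting the hints along with the iterates, as in implicit gradient transport [18].

**Theorem 3.** Let all $f_i$ be convex quadratics, and let $\delta=\Delta=0$. With at most $T\ge10$ calls, and without knowledge of $L$ or $\sigma$, the method attains

$$\mathbb Ef(x_N)-f_*\le C\Big(\frac{L\Omega}{T^2}+\frac{\sigma\sqrt\Omega}T\Big).$$

*Proof.* Take $k=1$ and $J=\lfloor T/10\rfloor$. Each epoch has one point $v=v_s$, and $x_s=\sum_{l\le s}\alpha_lv_l/A_s$.

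Obtain the first hint from one gradient call at $x_0$. After epoch $s<N$, make one gradient call at $v_s$. As the next hint, use the average of the answers at $v_1,\dots,v_s$ with weights $\alpha_l/A_s$. In total there are at most $5(J+1)\le T$ calls.

The gradients are affine, so (3) gives $\mathbb E\nu_{s+1}^2\le\sigma^2\sum_{l\le s}\alpha_l^2/A_s^2$. For $s=j$ we have $\alpha_l\le j$ and $A_j\ge j^2/3$, so this is at most $3\sigma^2/j$. Hence $V\le\sigma^2(1+3\sum_{j\le J}j)\le4\sigma^2J^2$. Apply Theorem 1. ∎

**Remark 4 (unknown parameters).** With $J=1$ the method needs only the initial guess $L_0\le L$, as in [1]. Its error is then

$$C\Big(\frac{\sigma\sqrt\Omega+L\Omega}T+\delta+\Delta\sqrt{n\Theta}\Big).$$

To obtain (15) without knowing $L$, $\sigma$ or $\delta$, split the budget equally among $J=1,2,4,\dots$ and return the output with the smallest $\max_i\varphi_i$. The selection loses at most $\delta$. Thus (15) holds with $T/\log_2T$ in place of $T$.

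**Remark 5 (unknown smoothness).** Let the gradients be Hölder continuous on $\mathbb R^n$ with exponent $\beta\in(0,1]$, and let the scalar calls be exact. Then (2) holds for every $\delta>0$ with $L=O(\delta^{-(1-\beta)/(1+\beta)})$ [16]. In (16) take $\delta=\varepsilon/J$ and $J\asymp\varepsilon^{-2(1-\beta)/(1+5\beta)}$. The method of Remark 4 therefore needs $\widetilde O(\varepsilon^{-(2+4\beta)/(1+5\beta)})$ calls. This beats $\varepsilon^{-2}$ for every $\beta>0$.

**Remark 6 (admissible errors).** The error $\Delta$ does not accumulate, and it is the only place where $n$ appears explicitly. For $J=1$ and the finite differences of Remark 2, values of accuracy $\delta_0=O(\min\{\varepsilon,\varepsilon^2/(nL\Theta)\})$ suffice.

**Remark 7 (functional constraints).** Consider a feasible problem $\min\{f_0(x):x\in Q,\ f_i(x)\le0\}$ with $\delta=\Delta=0$, whose optimal value $t_*$ lies in a known interval. For a level $t$, apply the method to $\max\{f_0-t,f_1,\dots,f_M\}$ with expected error $\varepsilon/4$.

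If $t\ge t_*$, then by Markov's inequality a run finds a point with value at most $\varepsilon/2$ with probability at least $1/2$. One value call verifies success. Repetition and bisection in $t$ therefore give, with high probability, a point with $f_0\le t_*+\varepsilon$ and all $f_i\le\varepsilon$ after $\widetilde O(1/\varepsilon)$ calls. No Slater condition is needed.

## 5. Lower bounds

In this section a method may be randomized and may query anywhere in $\mathbb R^n$. It makes at most $T_0$ scalar calls and $T_1$ gradient calls, with $T=T_0+T_1\ge1$, and it outputs $\hat x\in Q$. All scalar answers are exact.

Let $a_1,\dots,a_K$ be independent standard Gaussian vectors conditioned on $[-1,1]^n$. Their coordinates are independent and symmetric, with variance at least $1/4$. Consider the single function

$$f(x)=G\max_{j\le K}\langle a_j,x\rangle .\tag{17}$$

Its oracle uses the subgradient $Ga_j$ with the smallest maximizing index $j$. Gradient calls add independent $\mathcal N(0,\sigma^2I/n)$ noise, which satisfies (3).

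**Lemma 8.** There is a $\sigma$-field $\mathcal F$, containing everything the method has seen, such that $\mu=\mathbb E[\sum_ja_j\mid\mathcal F]$ satisfies

$$\mathbb E\|\mu\|^2\le CT(1+\ln K)^2+T_1n^2G^2/\sigma^2.$$

For $K=1$ the first term can be replaced by $CT_0$.

The proof is given in Appendix A.

**Theorem 4.** Fix $\sigma,w,L,\delta>0$. Put $\Pi=\sqrt{(T_0+1)(T_1+1)}$ and $\Lambda=1+\ln T$. In each of the following settings, every method has a problem on which its expected error is at least the stated amount.

1. $Q$ is a suitable Euclidean ball with $w(Q)\le w$, $M=1$, and $f$ is linear with $\|\nabla f\|\le\sigma$. The error is at least $c_0\sigma w/\Pi$.

2. $Q$ is a standard simplex of any dimension at least $C(T_0+1)$, and $f$ has at most $C(T_0+1)$ affine components. The error is at least $c_0\sigma/\Pi$. For a single $L$-smooth quadratic it is at least $c_0\min\{\sigma/\Pi,\ L/(T_0+1)\}$.

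3. $Q$ is a suitable Euclidean ball with $w(Q)\le w$, and $f$ is a $\sigma$-Lipschitz maximum of linear functions that satisfies (2) and is accessed as a single function. The error is at least
$$c_0w\min\Big\{\frac{\sigma}{T^{3/4}\Lambda^{3/2}},\ \frac{\sqrt{L\delta}}{T^{1/2}\Lambda}\Big\}.$$

*Proof.* It suffices to bound the error averaged over the random instance.

For parts 1 and 2 take $K=1$, $a=a_1$, $n=\lceil C_1(T_0+1)\rceil$ and $G=\sigma/(12\sqrt{n(T_1+1)})$. For large $C_1$, Lemma 8 gives $\mathbb E\|\mu\|^2\le n/64$. This remains true if $G$ is decreased.

*Part 1.* Let $Q$ be the centred ball of radius $\rho=w/\sqrt n$. Then $\mathbb Ef(\hat x)=G\,\mathbb E\langle\mu,\hat x\rangle\ge-Gw/8$. On the other hand, $\mathbb E\|a\|\ge\mathbb E\|a\|^2/\sqrt n\ge\sqrt n/4$, so $\mathbb Ef_*\le-Gw/4$.

*Part 2.* Pad $a$ and the noise with zeros. Take the components $G\langle a,x\rangle$ and $G\langle a,x\rangle+nG(x_i-1/n)$ for $i\le n$, all with the same noise. Their oracle reveals no more than that of (17).

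Put $t=\max\{0,\max_{i\le n}(\hat x_i-1/n)\}$. Since $0\le\hat x_i\le1/n+t$ and $|\mu_i|\le1$,

$$\mathbb E[f(\hat x)\mid\mathcal F]=G\langle\mu,\hat x\rangle+nGt\ge-\frac Gn\sum_{i\le n}\max\{-\mu_i,0\}.$$

As $\mathbb E\mu=0$, it follows that $\mathbb Ef(\hat x)\ge-G\,\mathbb E\|\mu\|_1/(2n)\ge-G/16$. Now put mass $1/n$ on every negative coordinate of $a$ and the remaining mass on coordinate $n+1$. This shows that $\mathbb Ef_*\le-G/8$.

For the quadratic, decrease $G$ if necessary so that $2nG\le L$, and take

$$f(x)=G\langle a,x\rangle+nG\sum_{i\le n}\Big(x_i-\frac1{2n}\Big)^2.$$

The first $n$ coordinates of a minimizer form the vector $(\mathbf 1-a)/(2n)$, which is feasible. The expected error is therefore at least $\frac G{4n}\mathbb E\|a-\mu\|^2\ge\frac G4\big(\frac14-\frac1{64}\big)$.

*Part 3.* Take $K=\lceil C_1\sqrt T\Lambda\rceil$, $n=\lceil C_0K\rceil$ and $G=\min\{\sigma/n,\sqrt{L\delta/(2n)}\}$. Let $Q$ be the centred ball of radius $\rho=w/\sqrt n$. The function (17) is $G\sqrt n$-Lipschitz. It satisfies (2) because $2G\sqrt n\,t\le Lt^2/2+\delta$ for all $t$.

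For large $C_1$, Lemma 8 gives $\mathbb E\|\mu\|^2\le nK/256$. A maximum is at least the average, so

$$\mathbb Ef(\hat x)\ge\frac GK\,\mathbb E\langle\mu,\hat x\rangle\ge-\frac{Gw}{16\sqrt K}.$$

We use the following fact [19, Theorem 4.6.1]. If an $n\times K$ matrix has independent, centred, unit-variance entries bounded by 2, then its least singular value is at least $\sqrt n-C(\sqrt K+t)$ with probability at least $1-2\exp(-t^2)$.

So for large $C_0$, with probability at least $1/2$ the matrix with columns $a_j$ has least singular value at least $\sqrt n/4$. On that event the system $\langle a_j,x\rangle=-w/(4\sqrt K)$, $j\le K$, has a solution in $Q$. Since always $f_*\le0$, we get $\mathbb Ef_*\le-Gw/(8\sqrt K)$. The expected error is at least $Gw/(16\sqrt K)$, which is the claimed bound. ∎

**Corollary 1.** Let $M=1$, $\delta=\Delta=0$ and $T\ge18$. Over all sets with $w(Q)\le w$, the optimal worst-case error after $T$ calls equals $\sigma w/T$ up to absolute constants in each of two cases:

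- all convex $L$-smooth functions, when $L\le\sigma/w$;
- all convex $L$-smooth quadratics, when $T\ge Lw/\sigma$.

For arbitrary fixed $L,\sigma,w>0$, the optimal error for convex $L$-smooth functions is of order $1/T$.

*Proof.* Combine Lemma 1 and Theorems 2 and 3 with part 1 of Theorem 4. ∎

**Remark 8.** Part 1 with $T_0=0$ or $T_1=0$ shows that each kind of call alone gives only $1/\sqrt T$. With $w=\sqrt n$ it shows that values do not help on a unit Euclidean ball of dimension $n\ge C(T_0+1)$. So the width cannot be replaced by the diameter.

Part 3 separates access to the components from access to their maximum, even for linear components. It also shows that the term $\sqrt{L\Omega\delta/T}$ in (15) is optimal up to logarithms when $L\delta\le\sigma^2/\sqrt T$.

## 6. Conclusion

Accurate function values change the order of convergence of stochastic convex optimization. On sets of small Gaussian width, one adaptive method attains the rate $1/T$ for smooth problems and minimax problems, and up to logarithms for problems with functional constraints. The lower bounds show that this order is optimal and that each part of the oracle is needed for it.

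We have not determined the full dependence on $L$. For non-quadratic functions with $\delta=0$ and $L\sqrt\Omega\gg\sigma$, our upper and lower coefficients of $1/T$ differ by a factor of order $(L\sqrt\Omega/\sigma)^{1/3}$. We also make no claim of optimality for the lower-order term $L\Omega/T^2$.

## Appendix A. Proof of Lemma 8

As in [15], we keep the posterior distribution a product and track its mean. We give a self-contained argument that also covers directional and gradient calls.

Call a distribution *regular* if it is supported on an affine subspace and has there a density $\exp(-\|a\|^2/2-U(a))$, where $U$ is convex and may take the value $+\infty$. The prior of each $a_j$ is regular. Regularity is preserved by conditioning on a halfspace, on the value of a linear form, or on an observation with additive Gaussian noise.

By the Brascamp–Lieb variance inequality, every exponential tilt of a regular distribution has covariance at most $I$. So a regular vector $a$ with mean $\bar a$ satisfies

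$$1\le Z(\lambda):=\mathbb E\exp\langle\lambda,a-\bar a\rangle\le\exp(\|\lambda\|^2/2).\tag{18}$$

By the Donsker–Varadhan inequality, it follows that any distribution at Kullback–Leibler divergence $\mathcal K$ from the law of $a$ has its mean within $\sqrt{2\mathcal K}$ of $\bar a$.

**Lemma 9.** Let $a\in\mathbb R^n$ be regular.

1. For $s>0$ and an independent $e$, we have $\mathbb E\|\mathbb E[a\mid a+se]-\bar a\|^2\le n/s^2$.
2. Let $Y=\langle a,x\rangle$ be nonconstant, let $t\in[-\infty,\infty)$, and put $\pi=\mathbb P(Y>t)$. Then
$$\mathbb E\big\|\mathbb E[a\mid\max\{Y,t\}]-\bar a\big\|^2\le C\pi\big(1+\ln(1/\pi)\big).$$

*Proof.* For part 1, the expected divergence of the posterior from the prior is the mutual information. It is at most $\mathbb E\|a-\bar a\|^2/(2s^2)\le n/(2s^2)$.

For part 2, first note that a log-concave density $\psi$ on $\mathbb R$ with maximum $\psi_*=\psi(y_0)$ satisfies $\psi(y_0+y/2)^2\ge\psi_*\psi(y_0+y)$. Integrating this inequality and its square root gives

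$$\int\psi^2\ge\frac{\psi_*}2,\qquad\int\sqrt\psi\le\frac2{\sqrt{\psi_*}}.\tag{19}$$

Let $\psi$ be the density of $Y$. Let $\psi_\lambda$ be its density after tilting the law of $a$ by $\exp\langle\lambda,a-\bar a\rangle$. Both are log-concave by Prékopa's theorem. By (19) and the conditional Jensen inequality,

$$\max\psi_\lambda\le2\int\psi_\lambda^2\le2\psi_*\int\frac{\psi_\lambda^2}\psi\le2\psi_*\frac{Z(2\lambda)}{Z(\lambda)^2}.$$

Put $\Gamma(y)=\mathbb E[a\mid Y=y]-\bar a$. Jensen's inequality and (18) give

$$\exp\langle\lambda,\Gamma(y)\rangle\le Z(\lambda)\frac{\psi_\lambda(y)}{\psi(y)}\le\frac{2\psi_*}{\psi(y)}\exp(2\|\lambda\|^2).$$

Taking $\lambda=\Gamma(y)/4$ yields $\|\Gamma(y)\|^2\le8\ln(2\psi_*/\psi(y))$.

By (19), $\mathbb E\sqrt{\psi_*/\psi(Y)}\le2$. Jensen's inequality on the event $\{Y>t\}$ then shows that this event contributes at most $8\pi(\ln2+2\ln(2/\pi))$. Conditioning on $\{Y\le t\}$ has divergence $\ln\frac1{1-\pi}$, so that event contributes at most $2(1-\pi)\ln\frac1{1-\pi}\le2\pi$. ∎

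*Proof of Lemma 8.* Condition on the random seed of the method. We reveal more than the oracle does, but each revealed item concerns a single $a_j$ and is chosen on the basis of earlier items. The posterior therefore remains a product of regular distributions.

The posterior mean of $\sum_ja_j$ is a martingale starting at zero. Hence $\mathbb E\|\mu\|^2$ is the sum of the expected squared increments, which we call costs.

Consider a query at $x$. Put $Y_j=\langle a_j,x\rangle$ and $\ell=1+\ln K$. Let $I$ be the set of indices for which $Y_j$ is nonconstant under the current posterior. The other $Y_j$ are already known.

If $|I|\le\ell$, reveal all $Y_j$. By Lemma 9 and independence, the cost is at most $C\ell$.

Otherwise choose $t$ so that the probabilities $\pi_j=\mathbb P(Y_j>t)$, $j\in I$, sum to $\ell$. Reveal $\max\{Y_j,t\}$ for all $j\in I$. The increments of the individual means are independent and centred. By Lemma 9 and concavity, the cost is at most

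$$C\sum_{j\in I}\pi_j\big(1+\ln(1/\pi_j)\big)\le C\ell^2.$$

With probability at most $\exp(-\ell)\le1/K$, no $Y_j$ with $j\in I$ exceeds $t$. In that case reveal all of them, at a conditional cost of at most $CK$.

In every case $f(x)$ and the smallest maximizing index $j$ are now determined, at an expected cost of at most $C\ell^2$. A directional call additionally reveals one linear form of $a_j$, at a cost of at most $C$. A gradient call additionally reveals $a_j+se$ with $s^2=\sigma^2/(nG^2)$, at a cost of at most $n^2G^2/\sigma^2$.

Summing over the calls proves the first claim. For $K=1$ the index is known in advance, so gradient calls need no preliminary step, and the second claim follows. ∎
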